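# Symbolic Extension of Cyclically Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator on $\mathbb R^n$ whose graph is described by polynomial inequalities with rational coefficients can be stored and manipulated exactly. We prove that every such operator which is cyclically monotone has a maximal cyclically monotone extension of the same kind. Nothing is assumed about its domain, growth or regularity. We also show that cyclic monotonicity of these operators is decidable, and that the extension can be computed. The extension theorem is arithmetic in nature: it fails in the plane once the coefficient $\pi$ is allowed. The proof combines Wüstholz's analytic subgroup theorem with a convex lifting by moments. Applications are given to the recovery of penalty functions, the extension of Lipschitz gradients and the verification of optimal transport plans.

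## 1 Introduction

Rockafellar's theorem [19] states that every *cyclically monotone* operator is contained in the *subdifferential* of a convex function. It is the tool by which a penalty is recovered from a thresholding rule, or a potential from a transport plan. To use it in a computer algebra system, one needs a class of finitely described operators in which the hypothesis can be tested and the conclusion can be represented.

Symbolic convex analysis was developed for functions by Bauschke & von Mohrenschildt [6] and Borwein & Hamilton [10], and for operators by Lauster, Luke & Tam [15]. The last of these works treats operators on the line and their separable products. It gives a procedure for recovering penalty functions and identifies one step as potentially difficult, namely finding a maximal cyclically monotone extension [15, §4.2]. On the line, monotonicity and cyclic monotonicity coincide. In higher dimensions they do not.

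The natural class in many dimensions consists of the operators with *semialgebraic* graph. It is closed under sums, inverses and resolvents, and monotonicity can be tested by quantifier elimination. Semialgebraic maximal monotone extensions also exist. This is equivalent to the semialgebraic Kirszbraun theorem, which Aschenbrenner & Fischer [2] proved using a construction of Bauschke & Wang [7].

Two obstacles arise for cyclic monotonicity. First, it involves cycles of every length, and small rotations of the plane show that no fixed length suffices [4]. Second, Rockafellar's construction leaves the class. For example, let the graph of $T$ consist of the pairs $((t,0),(-1/t,0))$ for $0<t\le1$, together with $((1,0),(0,1))$. Up to a constant, Rockafellar's antiderivative equals $\max\{-\log x_1,x_2\}$ for $0<x_1<1$. Its subdifferential is multi-valued along a transcendental curve.

We overcome both obstacles for operators defined with rational coefficients. The main result is that every such cyclically monotone operator has a semialgebraic maximal cyclically monotone extension, again with rational coefficients (Theorem 3.1). Moreover, an algorithm decides cyclic monotonicity and computes the extension (Corollary 3.1). We prove that the algorithm terminates but give no bound on its running time. In contrast to the theorem of [2], the main result is false for real coefficients (Example 3.1). Applications appear in Section 4.

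The arithmetic input is Wüstholz's analytic subgroup theorem [24]. The same theorem underlies the description of linear relations between 1-periods by Huber & Wüstholz [13], which Sertöz, Ouaknine & Worrell [22] made effective. Those works concern equalities between numbers. Here the theorem is used to replace an inequality between transcendental functions by a stronger semialgebraic one. Our lifting encodes a point by the moments of a step function, an idea taken from the Markov moment problem [14] and the calibration method [1].

## 2 Preliminaries

Our notation for convex analysis follows [20]. Given $b:\mathbb R^n\times\mathbb R^n\to\mathbb R$, an operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *$b$-cyclically monotone* if
$$\sum_{i=1}^l\big(b(x_{i+1},v_i)-b(x_i,v_i)\big)\le0$$
whenever $(x_1,v_1),\dots,(x_l,v_l)\in\operatorname{gph}T$ and $x_{l+1}=x_1$. Ordinary cyclic monotonicity is the case $b=\langle\cdot,\cdot\rangle$. A *potential* for $T$ is a function $\phi:\operatorname{dom}T\to\mathbb R$ such that
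$$\phi(y)-\phi(x)\ge b(y,v)-b(x,v)\qquad\text{for all }(x,v)\in\operatorname{gph}T,\ y\in\operatorname{dom}T .$$

**Fact 2.1 (Rockafellar, Rochet, Rüschendorf [18, 19, 21]).** *An operator is $b$-cyclically monotone if and only if it has a potential. The maximal cyclically monotone operators are exactly the subdifferentials of proper, lsc, convex functions.*

**Fact 2.2 (Monotone limits [20, 7.4, 12.32, 12.35]).** *If proper, lsc, convex functions $f_j$ increase pointwise to a proper function $f$, then $\operatorname{prox}_{f_j}\to\operatorname{prox}_f$ pointwise.*

**From now on, "semialgebraic" means definable by a Boolean combination of polynomial inequalities with rational coefficients.** Allowing coefficients in the field $\mathbb A$ of real algebraic numbers gives the same sets. A point is *algebraic* if its coordinates lie in $\mathbb A$. A *Nash* map is one which is analytic and semialgebraic. A *semialgebraic curve* is a semialgebraic map of a real variable $\rho$, defined for all large $\rho$.

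**Fact 2.3 (Semialgebraic sets [5, 9]).**

(a) *A set defined from semialgebraic sets by a first-order formula is semialgebraic, and a description of it can be computed. In particular, first-order sentences are decidable.*

(b) *A semialgebraic set has a finite partition into cells, each Nash diffeomorphic to some $\mathbb R^m$. The partition can be chosen to refine a given one, to make given semialgebraic maps Nash on each cell, and to make the nonempty fibres of each cell over the first coordinate into cells.*

(c) *Semialgebraic set-valued maps have semialgebraic selections. Algebraic points are dense in every semialgebraic set, and semialgebraic maps send them to algebraic points.*

(d) *A semialgebraic function of one variable has convergent one-sided Puiseux expansions. In particular, as $\rho\to\infty$ it is eventually zero or asymptotic to $a\rho^\alpha$ with $a\ne0$ and $\alpha\in\mathbb Q$.*

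**Fact 2.4 (Łojasiewicz inequality [8, Th. 6.4]).** *Let $g,h$ be analytic near a compact semialgebraic set $Y$, and suppose $h$ vanishes at every zero of $g$ in $Y$. Then $|g|\ge\varepsilon|h|^p$ on $Y$ for some $\varepsilon>0$ and some integer $p\geq1$.*

Let $G$ be a connected commutative algebraic group over $\mathbb A$. Then $G(\mathbb R)$ is a semialgebraic Lie group. If $V$ denotes its Lie algebra, $\exp:V\to G(\mathbb R)$ is a covering homomorphism onto the identity component. We identify invariant 1-forms with linear forms on $V$.

**Fact 2.5 (Generalized Albanese map [3, 11]).** *Let $U$ be a smooth, geometrically irreducible affine variety over $\mathbb A$ with an $\mathbb A$-point, and let $\omega$ be a closed regular 1-form on $U$. There are a connected commutative algebraic group $G$, a morphism $j:U\to G$ and an invariant form $\ell$, all defined over $\mathbb A$, such that $\omega=j^*\ell$.*

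To obtain this form of the statement, recall that the semi-abelian Albanese map $U\to A$ induces an isomorphism on first de Rham cohomology. Every class is represented by an invariant form on the universal vector extension of $A$, and the Albanese map lifts to this extension because $U$ is affine. An extra factor $\mathbb G_a$ accounts for the remaining exact form.

**Fact 2.6 (Analytic subgroup theorem [13, 24]).** *Let $G$ be a connected commutative algebraic group and $\ell$ an invariant form, both defined over $\overline{\mathbb Q}$. Let $u\in\operatorname{Lie}G(\mathbb C)$ satisfy $\exp u\in G(\overline{\mathbb Q})$ and $\ell(u)=0$. Then there is a connected algebraic subgroup $G'$ over $\overline{\mathbb Q}$ with $u\in\operatorname{Lie}G'(\mathbb C)\subseteq\ker\ell$.*

## 3 Operators in Many Dimensions

**Definition 3.1 ($\mathcal S$-operators and $\mathcal C$-functions).** An operator belongs to $\mathcal S$ if its graph is semialgebraic. A function $f$ belongs to $\mathcal C$ if it is proper, lsc and convex, and $\partial f\in\mathcal S$.

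The class $\mathcal C$ contains all semialgebraic proper, lsc, convex functions. It also contains transcendental functions such as $-\log$ and $-\log\det$. Its closure properties require no constraint qualification.

**Proposition 3.1 (Properties of $\mathcal C$-functions).** *The following assertions hold.*

(a) *If $f\in\mathcal C$ then $f^*\in\mathcal C$.*

(b) *Let proper, lsc, convex functions $f_\rho$ increase to a proper function $f$ as $\rho\to\infty$. If $\{(\rho,x,v):v\in\partial f_\rho(x)\}$ is semialgebraic, then $f\in\mathcal C$.*

(c) *If $f,g\in\mathcal C$, $A$ is a rational matrix and $f+g\circ A$ is proper, then $f+g\circ A\in\mathcal C$.*

*Proof.* (a): We have $\partial f^*=(\partial f)^{-1}$.

(b): By Fact 2.2, $(I+\partial f)^{-1}$ is the pointwise limit of a semialgebraic family. It is therefore semialgebraic.

(c): The Moreau envelopes $g_\rho$ of $g$ with parameter $1/\rho$ increase to $g$. They are differentiable, with gradient $\rho(I-(I+\rho^{-1}\partial g)^{-1})$. Apply (b) to $f+g_\rho\circ A$. ∎

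Let $N\ge2$ be even, and let $J$ be either $[-1,1]$ or $(0,\infty)$. Call $\Lambda\in C^N(J)$ *$N$-admissible* if $\Lambda'$ is semialgebraic and $\Lambda^{(N)}\ge0$. Put
$$\nu(w):=(w,w^2,\dots,w^{N-1}).$$
For $a\in J$, let $\xi_\Lambda(a)\in\mathbb R^{N-1}$ list the coefficients of $w,\dots,w^{N-1}$ in the Taylor polynomial of $\Lambda$ of degree $N-1$ at $a$. The map $\xi_\Lambda$ depends only on $\Lambda'$ and is semialgebraic. Since $N$ is even, the Taylor remainder satisfies
$$R_\Lambda(a,w):=\Lambda(w)-\Lambda(a)-\langle\xi_\Lambda(a),\nu(w)-\nu(a)\rangle\ge0 .$$
Thus $\nu(a)\mapsto\xi_\Lambda(a)$ is a cyclically monotone operator. We first solve the extension problem for these operators. The general case will be reduced to this one.

**Lemma 3.1 (Lifting by moments).** *If $\Lambda$ is $N$-admissible, there is $H\in\mathcal C$ such that $\xi_\Lambda(a)\in\partial H(\nu(a))$ for all $a\in J$.*

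*Proof.* For $\zeta\in\mathbb R^{N-1}$ put $p_\zeta:=\langle\zeta,\nu(\cdot)\rangle$ and $q_\zeta:=p_\zeta'-\Lambda'$. Define
$$B(\zeta):=p_\zeta(1)+\int_{J\cap(-\infty,1)}\max\{-q_\zeta,0\}+\int_{J\cap(1,\infty)}\max\{q_\zeta,0\}.$$
For every $a\in J$,
$$B(\zeta)\ge p_\zeta(1)+\int_1^aq_\zeta=\langle\zeta,\nu(a)\rangle-\Lambda(a)+\Lambda(1).$$
Equality holds if $q_\zeta\ge0$ to the left of $a$ and $q_\zeta\le0$ to the right of $a$. This is the case for $\zeta=\xi_\Lambda(a)$, since Taylor's theorem then makes $q_\zeta(w)$ a nonpositive multiple of $(w-a)^{N-1}$. Hence $B$ is proper and $\nu(a)\in\partial B(\xi_\Lambda(a))$. It remains to show that $B\in\mathcal C$, for then $H:=B^*$ is as required.

Let $J_\rho:=J$ if $J$ is compact, and $J_\rho:=[1/\rho,\rho]$ otherwise. Define $B_\rho$ as above with $J_\rho$ in place of $J$. These functions are finite and convex, and they increase to $B$. Their directional derivatives are
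$$B_\rho'(\zeta;\eta)=p_\eta(1)+\int_{J_\rho}\theta(w)\,p_\eta'(w)\,dw,$$
where $\theta(w)\in\{-1,0,1\}$ is determined by the signs of $w-1$, $q_\zeta(w)$ and $p_\eta'(w)$. The integral is therefore a signed sum of boundedly many values of $p_\eta$, taken at points which depend semialgebraically on $(\rho,\zeta,\eta)$. It follows that the family $\partial B_\rho$ is semialgebraic, and Proposition 3.1(b) applies. ∎

We now turn to the functions which occur as potentials.

**Definition 3.2 (Primitives and periods).** A real function on a semialgebraic set $X$ is a *primitive* if $X$ has a finite partition into cells, on each of which the function is $C^1$ with semialgebraic differential. A *period* is the integral of an integrable semialgebraic function of one variable. A primitive is *arithmetic* if its values at algebraic points are periods.

Periods form a vector space over $\mathbb A$ which contains $\mathbb A$. Primitives are closed under sums, differences and precomposition with semialgebraic maps. Any two algebraic points of a cell are joined by a Nash path in that cell. Hence a primitive which vanishes at one algebraic point of each cell is arithmetic.

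**Lemma 3.2 (Minimizing primitives).** *Let $\psi$ be a primitive on a nonempty set $X$.*

(a) *The set of minimizers of $\psi$ is semialgebraic.*

(b) *Let $(X_\rho)$ be a semialgebraic family of subsets of $X$ such that $\psi$ attains a minimum on $X_\rho$ for all large $\rho$. There are finitely many semialgebraic curves $\gamma_i(\rho)\in X_\rho$ such that $\min_{X_\rho}\psi=\min_i\psi(\gamma_i(\rho))$ for all large $\rho$.*

(c) *There is a semialgebraic curve $\gamma$ in $X$ with $\psi(\gamma(\rho))\to\inf\psi$. If $\psi$ is arithmetic and $\inf\psi$ is finite, then $\inf\psi$ is a period.*

*Proof.* (a), (b): Partition $\{(\rho,x):x\in X_\rho\}$ into cells, compatibly with the partition of $X$. Let $Z$ be the set of $(\rho,x)$ such that $x$ is a critical point of $\psi$ on the fibre over $\rho$ of the cell containing $(\rho,x)$. Then $Z$ is semialgebraic and contains all minimizers.

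Partition $Z$ into cells subordinate to the previous ones. The fibres of the new cells are connected manifolds along which $d\psi=0$, so $\psi$ is constant on each of them. For (b), select one curve in each cell which is unbounded above in $\rho$. The same argument without the parameter shows that the set of minimizers is a union of cells, which proves (a).

(c): Identify each cell of $X$ with some $\mathbb R^m$, and let $X_\rho$ be the union of the closed balls of radius $\rho$. Apply (b). Each $\psi\circ\gamma_i$ eventually has a semialgebraic derivative, so it is eventually monotone. One of these functions therefore tends to $\inf\psi$. For this curve and a large integer $\rho_0$,
$$\inf\psi=\psi(\gamma(\rho_0))+\int_{\rho_0}^\infty(\psi\circ\gamma)',$$
which gives the last assertion. ∎

Until the end of this section, $b$ denotes a $C^1$ semialgebraic function.

**Lemma 3.3.** *Every $b$-cyclically monotone $T\in\mathcal S$ has a potential which is an arithmetic primitive.*

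*Proof.* Let $\phi_0$ be any potential. Partition $\operatorname{dom}T$ into cells $X_i$, on each of which $T$ has a Nash selection $v(\cdot)$. For $x,y\in X_i$,
$$b(y,v(x))-b(x,v(x))\le\phi_0(y)-\phi_0(x)\le b(y,v(y))-b(x,v(y)).$$
Hence $d\phi_0=\langle\nabla_xb(x,v(x)),dx\rangle$ on $X_i$, and $\phi_0$ is a primitive.

Choose algebraic points $x_i\in X_i$, and put $\phi_i:=\phi_0-\phi_0(x_i)$ on $X_i$. The function equal to $\phi_i+a_i$ on each $X_i$ is a potential if and only if $a_i-a_j\le\omega_{ij}$ for all $i,j$, where
$$\omega_{ij}:=\inf\{\phi_j(y)-\phi_i(x)-b(y,v)+b(x,v):x\in X_i,\ v\in T(x),\ y\in X_j\}.$$
This system is solved by $a_i=\phi_0(x_i)$. So the $\omega_{ij}$ are finite, and the complete directed graph with these weights has no negative cycle. By Lemma 3.2(c), the $\omega_{ij}$ are periods. Taking $a_i$ to be the least weight of a path from $i$ to a fixed vertex gives a solution in periods. ∎

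The next proposition contains the only use of Fact 2.6. Logarithms of vectors are taken coordinatewise.

**Proposition 3.2 (Structure of arithmetic primitives).** *Let $\phi$ be an arithmetic primitive on $X$. There are a semialgebraic map $(s,t,w):X\to\mathbb R\times(0,\infty)^q\times[-1,1]^d$ and a function*
$$\Psi(s,t,w)=s+\langle c,\log t\rangle+\sum_{i=1}^d\Lambda_i(w_i)$$
*with the following properties.*

(a) *$\phi(x)=\Psi(s(x),t(x),w(x))$ for all $x\in X$.*

(b) *$c\in\mathbb A^q$, and each $\Lambda_i$ has a Nash derivative on a neighborhood of $[-1,1]$.*

(c) *$\Psi$ is injective on the algebraic points of $\mathbb R\times(0,\infty)^q\times[-1,1]^d$.*

*Proof.* **Step 1: passing to a group.** We claim that
$$\phi=\ell\circ\Phi,\tag{1}$$
where $\ell$ is an invariant form on a connected commutative group $G$, both defined over $\mathbb A$, the map $\Phi:X\to V$ is continuous on each cell of some partition, and $\exp\Phi$ is semialgebraic.

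Identify a cell with $\mathbb R^m$, and assume after refinement that $\nabla\phi$ is Nash. The Zariski closure of the graph of $\nabla\phi$ is geometrically irreducible of dimension $m$. In coordinates $(x,p)$, the form $\sum p_i\,dx_i$ is closed on its smooth locus. Apply Fact 2.5 to a smooth affine dense open subset. Outside a subset of the cell of smaller dimension, this gives $d\phi=g^*\ell$ for a Nash map $g$ into some $G(\mathbb R)$.

By induction on dimension, such a representation holds on every cell of a finite partition. Let $x_0$ be an algebraic point of such a cell. As the cell is simply connected, $g-g(x_0)=\exp\Phi$ for a continuous $\Phi$ with $\Phi(x_0)=0$. Then $\phi-\phi(x_0)=\ell\circ\Phi$ on the cell.

The constant $\phi(x_0)$ is a period. By splitting its integral and making Puiseux substitutions at the endpoints, we write it as a sum of integrals of functions which are Nash on compact intervals with algebraic endpoints. The graph of each such function lifts to the normalization of its Zariski closure, a smooth affine curve. By Fact 2.5, each integral therefore has the form $\ell'(u)$, for some group and some $u$ such that $\exp u$ is an $\mathbb A$-point.

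Take the product of all the groups used and the sum of the forms, and let $\Phi$ be zero in the factors not used on a given cell. This proves (1). We also include one unused factor $\mathbb G_a$ with the form $ds$.

**Step 2: removing relations.** There is a largest connected algebraic subgroup over $\overline{\mathbb Q}$ whose Lie algebra lies in $\ker\ell$. It is invariant under complex conjugation, so it is defined over $\mathbb A$. Replace $G$ by the quotient. Then (1) still holds, and Fact 2.6 shows that
$$\ell\text{ is injective on the group }\{u\in V:\exp u\in G(\mathbb A)\}.\tag{2}$$

Every linear subspace of a vector group is an algebraic subgroup. So the unipotent part of $G$ now has dimension at most one, and the extra factor makes this dimension exactly one. Let $G_0=\mathbb G_a\times\mathbb G_m^q$ be its product with the maximal split torus. We identify the Lie algebra $V_0$ of $G_0(\mathbb R)$ with $\mathbb R\times\mathbb R^q$, so that
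$$\exp(s,\log t)=(s,t),\qquad\ell(s,u)=s+\langle c,u\rangle,\qquad c\in\mathbb A^q .$$
By Chevalley's structure theorem, $G/G_0$ is an extension of an abelian variety by an anisotropic torus. Its group of real points is therefore compact.

**Step 3: choosing coordinates.** The image $\bar\Phi$ of $\Phi$ in $V/V_0$ is bounded. Indeed, its coordinates in an $\mathbb A$-basis are primitives, so by Lemma 3.2(c) it suffices to check this along semialgebraic curves. Along such a curve $\exp\bar\Phi$ converges, by compactness. Its lift $\bar\Phi$ is eventually continuous, and so it converges too.

Let $d:=\dim V/V_0$. Choose analytic arcs $\kappa_1,\dots,\kappa_d$ in $V$ such that $\kappa_i(0)=0$, each $\exp\kappa_i$ is Nash, and the $\kappa_i'(0)$ give a basis of $V/V_0$. After rescaling the parameters, $\kappa(w):=\sum_i\kappa_i(w_i)$ is defined near $[-1,1]^d$ and induces a homeomorphism from this cube onto a neighborhood of $0$ in $V/V_0$. For a large integer $k$, we can thus write
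$$\Phi(x)=(s(x),\log t(x))+k\,\kappa(w(x))$$
in a unique way, with $w$ continuous on each cell.

The point $w(x)$ solves the semialgebraic equation $\exp(k\kappa(w))=\exp\Phi(x)$ modulo $G_0$. This equation has finitely many solutions in the cube, since the kernel of the exponential map of $G/G_0$ is discrete. A piecewise continuous selection of a finite-valued semialgebraic map is semialgebraic, by cell decomposition. Hence $w$ is semialgebraic, and so is $(s,t)=\exp(\Phi-k\kappa(w))$.

Put $\Lambda_i:=k\,\ell\circ\kappa_i$. Then (a) and (b) hold. The map $(s,t,w)\mapsto(s,\log t)+k\kappa(w)$ is injective and sends algebraic points into the group in (2). This proves (c). ∎

We can now replace the infinitely many cycle inequalities by a single semialgebraic inequality.

**Proposition 3.3 (Certificates of cyclic monotonicity).** *An operator $T\in\mathcal S$ is $b$-cyclically monotone if and only if there are an even $N\ge2$, finitely many $N$-admissible functions $\Lambda_i:J_i\to\mathbb R$, and semialgebraic functions $s:\operatorname{dom}T\to\mathbb R$ and $w_i:\operatorname{dom}T\to J_i$ such that*
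$$s(y)-s(x)+\sum_i\big\langle\xi_{\Lambda_i}(w_i(x)),\,\nu(w_i(y))-\nu(w_i(x))\big\rangle\ge b(y,v)-b(x,v)\tag{3}$$
*for all $(x,v)\in\operatorname{gph}T$ and $y\in\operatorname{dom}T$.*

*Proof.* With $\phi=s+\sum_i\Lambda_i\circ w_i$, inequality (3) reads
$$\phi(y)-\phi(x)-b(y,v)+b(x,v)\ge\sum_iR_{\Lambda_i}(w_i(x),w_i(y)).\tag{4}$$
The right side is nonnegative, so (3) implies that $\phi$ is a potential.

Conversely, let $T$ be $b$-cyclically monotone with nonempty graph. Take the potential $\phi$ of Lemma 3.3 and write it as in Proposition 3.2. We shall modify this representation until (4) holds. Let $\Sigma$ be the closure in $\mathbb R\times(0,\infty)^q\times[-1,1]^{2d}$ of the set of points $(r,\tau,w,w')$ given by
$$r=s(y)-s(x)-b(y,v)+b(x,v),\quad\tau_j=\frac{t_j(y)}{t_j(x)},\quad w=w(x),\quad w'=w(y).$$
Then $\Sigma$ is semialgebraic. The left side of (4) is the value of
$$D:=\Psi(r,\tau,w')-\Psi(0,\mathbf 1,w),$$
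and $D\ge0$ on $\Sigma$ by continuity. We write $u:=\log\tau$ and $\chi:=\max\{\log(1+|r|),\|u\|_\infty\}$.

**Step 1: behavior at infinity.** Along any semialgebraic curve in $\Sigma$,
$$\log(1+|r|)=\alpha_0\log\rho+O(1),\qquad u=\alpha\log\rho+O(1),$$
with $\alpha_0\ge0$ and $\alpha\in\mathbb Q^q$. Since $D=r+\langle c,\alpha\rangle\log\rho+O(1)$ is nonnegative, Fact 2.3(d) rules out $r\to-\infty$. By Fact 2.3(c), $r$ is therefore bounded below on $\Sigma$. Moreover,
$$\alpha_0=0\ \text{ and }\ \alpha\ne0\quad\Longrightarrow\quad\langle c,\alpha\rangle>0.\tag{5}$$
Indeed, $D\ge0$ gives $\langle c,\alpha\rangle\ge0$. Equality would contradict Proposition 3.2(c), applied to $t=(2^{\alpha_j})_j$ and $t=\mathbf 1$.

For an integer $K\ge0$, consider the primitive $\psi_K:=K\log(1+|r|)+\langle c,u\rangle$. We use the following observation twice.

$(*)$ *Let $Y\subseteq\Sigma$ be closed and semialgebraic. Suppose $K\alpha_0+\langle c,\alpha\rangle>0$ for every semialgebraic curve in $Y$ with $(\alpha_0,\alpha)\neq0$. Then $\psi_K\ge\delta\chi-M$ on $Y$ for some $\delta,M>0$.*

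This is clear if $Y$ is compact. Otherwise it follows from Lemma 3.2(b), applied to the compact sets $Y\cap\{\chi=\log\rho\}$.

By (5), observation $(*)$ applies with $K=0$ to $\Sigma\cap\{r\le j\}$ for every integer $j$. Hence $\psi_0$ attains a minimum on $\Sigma\cap\{r\le\rho\}$ for every large $\rho$. By Lemma 3.2(b), this minimum is eventually at least $-K_0\log\rho$ for some integer $K_0\ge0$. Thus $\langle c,\alpha\rangle\ge-K_0\alpha_0$ for every semialgebraic curve in $\Sigma$. Together with (5), this allows us to apply $(*)$ to $Y=\Sigma$ with $K:=K_0+1$. We obtain
$$\langle c,u\rangle-\delta\|u\|_\infty\ge-K\log(1+|r|)-M\quad\text{on }\Sigma.$$

If $q\ge1$ then $c\ne0$. In that case choose a basis $\beta_1,\dots,\beta_q$ of $\mathbb Q^q$ such that $\|\beta_j-c\|_1\le\delta$ and $c=\sum_j\mu_j\beta_j$ with all $\mu_j>0$. Such a basis is obtained by perturbing a real basis near $c$ with barycenter $c$. Replace $t_j$ by $\exp\langle\beta_j,\log t\rangle$ and $c_j$ by $\mu_j\in\mathbb A$. This change of coordinates is semialgebraic and preserves the conclusions of Proposition 3.2. We may therefore assume that, for every $j$,
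$$c_j>0\qquad\text{and}\qquad u_j\ge-K\log(1+|r|)-M\quad\text{on }\Sigma.\tag{6}$$

**Step 2: behavior near the zeros of $D$.** By Lemma 3.2(a), the zero set of $D$ in $\Sigma$ is semialgebraic. At its algebraic points, Proposition 3.2(c) gives $r=0$, $u=0$ and $w=w'$. These points are dense, so the same equalities hold on the whole zero set.

Put $\sigma:=(\|u\|^2+\|w'-w\|^2)^{1/2}$. Apply Fact 2.4 to $D$ and $\sigma^2$ on $\Sigma\cap\{\chi\le\log2\}$, and note that $D>0$ wherever $\chi>0$. We obtain a single even $N\ge2$ such that, for every compact $Y\subseteq\Sigma$,
$$D\ge\varepsilon_Y\,\sigma^N\quad\text{on }Y,\quad\text{for some }\varepsilon_Y>0.\tag{7}$$

**Step 3: making the remainders small.** Let $m\ge2NK$ be an integer, and define
$$E_m(a):=\int_0^a(1-e^{-z/m})^{N-1}\,dz .$$
Rewrite $c_j\log t_j$ as $-mc_j\log(t_j^{-1/m})$. The function $-mc_j\log$ is $N$-admissible on $(0,\infty)$. Its Taylor remainder at $(a,a')$ is
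$$mc_j\int_1^{a'/a}\frac{(z-1)^{N-1}}z\,dz,$$
which equals $c_jE_m(u_j)$ when $a'/a=\tau_j^{-1/m}$.

Next, by the Weierstrass theorem, choose rational polynomials $Q_i$ with $0\le(\Lambda_i-Q_i)^{(N)}\le1/m$ on $[-1,1]$. Replace $\Lambda_i$ by the $N$-admissible function $\Lambda_i-Q_i$, and absorb $Q_i\circ w_i$ into the semialgebraic part of $\phi$. These changes leave $\phi$ unaltered, and we keep $\Sigma$ and $D$ as they were. To obtain (4), it now suffices to find $m$ such that
$$\Delta_m:=D-\sum_jc_jE_m(u_j)-\frac1m\sum_i|w_i'-w_i|^N\ge0\quad\text{on }\Sigma.$$

Directly from the definition, $L_m(a):=a-E_m(a)$ is increasing in $a$ and nondecreasing in $m$. Moreover,
$$0\le E_m(a)\le|a|\,e^{N|a|/m}\ \text{ for all }a,\qquad E_m(a)\le\frac2m|a|^N\ \text{ for }|a|\le m.\tag{8}$$
There is a constant $C_0$, independent of $m$, such that
$$\Delta_m\ge r+\sum_jc_jL_m(u_j)-C_0 .$$
By (6),
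$$L_m(u_j)\ge L_{2NK}\big(-K\log(1+|r|)-M\big)=:-\eta(r),$$
and (8) gives $0\le\eta(r)=O(r^{1/2}\log r)$ as $r\to\infty$. Hence $\lambda(r):=r-\eta(r)\sum_jc_j-C_0$ is nonnegative for $r$ beyond some $r_0$. It is also bounded below on $\Sigma$, say by $-C_1$. Fix $U>1$ with $c_j(U-1)\ge C_1$ for all $j$. None of $r_0$, $C_1$, $U$ depends on $m$. We distinguish three cases.

(i) If $r\ge r_0$, then $\Delta_m\ge\lambda(r)\ge0$.

(ii) If $u_j\ge U$ for some $j$, then $\Delta_m\ge-C_1+c_jL_m(U)$. This is nonnegative for large $m$, since $L_m(U)\to U$.

(iii) The remaining points lie in $Y:=\Sigma\cap\{r\le r_0,\ u_j\le U\text{ for all }j\}$. This set is compact by (6) and the lower bound on $r$. By (7) and (8), for large $m$ we have
$$\Delta_m\ge\Big(\varepsilon_Y-\frac{2\sum_jc_j+d}m\Big)\sigma^N\ge0\quad\text{on }Y.$$

A single large $m$ serves in all three cases. ∎

The following theorem is our main result.

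**Theorem 3.1.** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ belong to $\mathcal S$. Then $T$ is cyclically monotone if and only if $\operatorname{gph}T\subseteq\operatorname{gph}\partial f$ for some $f\in\mathcal C$. In other words, every cyclically monotone $\mathcal S$-operator has a maximal cyclically monotone extension in $\mathcal S$.*

*Proof.* Sufficiency follows from Fact 2.1. For necessity, we may assume $\operatorname{gph}T\ne\emptyset$. Apply Proposition 3.3 with $b=\langle\cdot,\cdot\rangle$, and put
$$z(x):=\big(\nu(w_i(x))\big)_i,\qquad\zeta(x):=\big(\xi_{\Lambda_i}(w_i(x))\big)_i .$$
The function
$$g(y,z):=\sup_{(x,v)\in\operatorname{gph}T}\big\{s(x)+\langle v,y-x\rangle-\langle\zeta(x),z-z(x)\rangle\big\}$$
is lsc, convex and semialgebraic. By (3), $g(y,z(y))=s(y)$ for $y\in\operatorname{dom}T$. Hence $g\in\mathcal C$, and
$$(v,-\zeta(x))\in\partial g(x,z(x))\qquad\text{for all }(x,v)\in\operatorname{gph}T .$$

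Let $H_i$ be the function given by Lemma 3.1 for $\Lambda_i$, and set
$$F(y,z):=g(y,z)+\sum_iH_i(z_i).$$
Adding subgradients gives $(v,0)\in\partial F(x,z(x))$ for all $(x,v)\in\operatorname{gph}T$. Equivalently, $(x,z(x))\in\partial F^*(v,0)$. In particular, $F$ and $h:=F^*(\cdot,0)$ are proper, and $x\in\partial h(v)$. By Proposition 3.1, the functions $F$, $h$ and $f:=h^*$ belong to $\mathcal C$. Finally, $v\in\partial f(x)$ for all $(x,v)\in\operatorname{gph}T$. ∎

**Corollary 3.1 (Deciding and extending).** *There is an algorithm which, given $T\in\mathcal S$ and a $C^1$ semialgebraic function $b$, decides whether $T$ is $b$-cyclically monotone. If $T$ is cyclically monotone, a maximal cyclically monotone extension in $\mathcal S$ can be computed.*

*Proof.* Run two searches in parallel. The first tests, for $l=2,3,\dots$, whether some cycle of length $l$ violates the defining inequality. The second enumerates all semialgebraic data $(N,J_i,\Lambda_i',s,w_i)$ and tests the conditions of Proposition 3.3, which involve $\Lambda_i$ only through $\Lambda_i'$. Each test is decidable by Fact 2.3(a). By Proposition 3.3, exactly one search succeeds.

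Given the data found by the second search, cell decomposition produces formulas for the families $\partial B_\rho$ in Lemma 3.1. Every other subdifferential in the proof of Theorem 3.1 is defined from these families and the data by an explicit first-order formula. ∎

The restriction on the coefficients cannot be removed from Theorem 3.1, even for single-valued Lipschitz operators with compact domain.

**Example 3.1 (Necessity of algebraic coefficients).** For $x$ on the unit circle of $\mathbb R^2$, put $x^\perp:=(-x_2,x_1)$ and
$$T_\theta(x):=15x+(\theta|x_1|-2)\,x^\perp,\qquad\text{so that}\qquad\oint\langle T_\theta(x),dx\rangle=4\theta-4\pi .$$
We show that $T_\pi$ is cyclically monotone, but that none of its maximal cyclically monotone extensions is semialgebraic, even when arbitrary real coefficients are allowed.

The function $h(\alpha):=\pi|\cos\alpha|-2$ is $\pi$-Lipschitz, satisfies $|h|\le2$ and has mean zero. So it has a periodic antiderivative $\phi$. Let $x$ and $y$ have arguments $\alpha$ and $\alpha+\delta$, where $|\delta|\le\pi$. Using $|\delta-\sin\delta|\le\delta^2/2$ and $1-\cos\delta\ge\delta^2/5$, we find
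$$\begin{aligned}\phi(\alpha+\delta)-\phi(\alpha)-\langle T_\pi(x),y-x\rangle&=\int_\alpha^{\alpha+\delta}h\;-\;h(\alpha)\sin\delta+15(1-\cos\delta)\\&\ge\Big(-\frac\pi2-1+3\Big)\delta^2\ge0.\end{aligned}$$
Hence $T_\pi$ has a potential.

Suppose that a subdifferential containing $T_\pi$ is defined by polynomial inequalities with real coefficients. Regard these coefficients as variables $a$, which gives a semialgebraic family of operators $S_a$. Let $\Theta$ be the set of those $\theta$ for which some $a$ has the following two properties:

(i) $S_a$ extends $T_\theta$;

(ii) $P_a:=(I+S_a)^{-1}$ is a nonexpansive map on $\mathbb R^2$ whose Jacobian is symmetric wherever $P_a$ is locally $C^1$.

Then $\Theta$ is semialgebraic. It contains $\pi$, since proximity operators are gradients.

If $\theta\in\Theta$, the Lipschitz map $P_a$ has symmetric Jacobian almost everywhere, so it is a gradient. Its integral along the closed curve $x+T_\theta(x)$ therefore vanishes. This integral equals $\oint\langle x,d(x+T_\theta(x))\rangle=4\pi-4\theta$. Thus $\Theta=\{\pi\}$, which contradicts the transcendence of $\pi$. ∎

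## 4 Examples and Illustrations

### 4.1 Recovery of Penalty Functions

For a proper function $f$, not necessarily convex, let $\operatorname{prox}_f(x):=\operatorname{argmin}_v\{f(v)+\frac12\|x-v\|^2\}$. Call $f$ a *penalty* for $T$ if $\operatorname{gph}T\subseteq\operatorname{gph}\operatorname{prox}_f$. The link between penalties and cyclic monotonicity is known [12, 15]. Our results make the recovery procedure of [15] effective for all $\mathcal S$-operators, including nonseparable and partially defined ones.

**Proposition 4.1.** *It is decidable whether a given $T\in\mathcal S$ has a penalty. If it has one, then it has a penalty $f$ with $f+\frac12\|\cdot\|^2\in\mathcal C$, and the subdifferential of this function can be computed.*

*Proof.* Assume $\operatorname{gph}T\neq\emptyset$. If $v\in\operatorname{prox}_f(x)$, then $v$ maximizes $\langle x,\cdot\rangle-f-\frac12\|\cdot\|^2$, and so $v\in\partial(f+\frac12\|\cdot\|^2)^*(x)$. An operator with a penalty is therefore cyclically monotone.

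Conversely, if $T$ is cyclically monotone, Theorem 3.1 gives $h\in\mathcal C$ such that $\partial h$ extends $T$. As in [15], the function $f:=h^*-\frac12\|\cdot\|^2$ satisfies $\operatorname{prox}_f=\partial h$. Now apply Corollary 3.1. ∎

### 4.2 Extension of Lipschitz Gradients

The following is the counterpart, for gradient fields, of the semialgebraic Kirszbraun theorem [2]. The Lipschitz constant is preserved exactly.

**Proposition 4.2.** *Let $X\subseteq\mathbb R^n$ and let $F:X\to\mathbb R^n$ be semialgebraic. If $F$ is the restriction of a nonexpansive gradient field on $\mathbb R^n$, then it is the restriction of a semialgebraic one. Whether this is the case is decidable.*

*Proof.* By Moreau's theorem [17], the proximity operators of proper, lsc, convex functions are exactly the nonexpansive gradients of convex functions. So the nonexpansive gradient fields are exactly the maps $2\operatorname{prox}_f-I$ with $f$ proper, lsc and convex. Such a map extends $F$ if and only if $\partial f$ extends the $\mathcal S$-operator with graph
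$$\big\{\big(\tfrac12(x+F(x)),\tfrac12(x-F(x))\big):x\in X\big\}.$$
Apply Theorem 3.1 and Corollary 3.1. ∎

### 4.3 Optimality of Transport Plans

Consider a compactly supported probability measure on $\mathbb R^n\times\mathbb R^n$ and a continuous cost $-b$. The measure is an optimal coupling of its marginals if and only if its support is $b$-cyclically monotone [23, Th. 5.10]. Corollary 3.1 therefore gives the following.

**Proposition 4.3.** *Given a $C^1$ semialgebraic cost and a nonempty compact semialgebraic set, it is decidable whether the transport plans with that support are optimal.*

Our last example shows that differentiability of $b$ cannot be weakened to Lipschitz continuity in Corollary 3.1.

**Example 4.1 (Necessity of differentiability).** We show that it is undecidable whether the identity on $\mathbb R^3$ is $b$-cyclically monotone for a given piecewise affine Lipschitz function $b$ with rational data.

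Encode the configurations of a deterministic two-counter machine as integer points $(\text{state},n_1,n_2)$. Let the initial configuration be $0$ and the halting state be $e\ge1$. Each instruction is a translation by an integer vector, restricted to a *guard*. A guard fixes the state and may also require $n_j=0$ or $n_j\ge1$.

Let $P\subseteq\mathbb R^6$ be the union of the diagonal and the graphs of the instructions, and let $Q:=\{(x,0):x_1=e\}$. Using $\ell_1$-distances, put
$$-b(y,x):=\min\big\{\operatorname{dist}((x,y),P),\ \operatorname{dist}((x,y),Q)-\tfrac12\big\}.$$
Then $b(x,x)=0$. So the identity fails to be $b$-cyclically monotone exactly when some cycle satisfies $\sum_ib(x_{i+1},x_i)>0$. A halting run followed by a return to $0$ is such a cycle.

Conversely, take such a cycle. For each step, choose a nearest pair $(a_i,a_i')$ in whichever of $P$ and $Q$ attains the minimum. If $l$ steps use $Q$, then the distances sum to less than $l/2$. Hence $l\ge1$ and $\sum_i\|a_i'-a_{i+1}\|_1<l/2$.

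On some stretch from one $Q$-step to the next, these errors sum to less than $1/2$. The stretch starts at $0$, and an integer point within distance $1/2$ of a guard lies in that guard. By induction, the stretch applies the instructions of the true run and stays within $1/2$ of it. It ends in state $e$, so the machine halts. The claim follows because the halting problem for two-counter machines is undecidable [16]. ∎
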